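\documentclass[conference,10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\allowdisplaybreaks
\begin{document}

\title{Age of Information in the Presence of an Eavesdropping Adversary: \\ A Sharp Worst-Case Factor of Four}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A base station (BS) sends status updates to $N$ users in slotted time while an adversary jams it. Each player has finitely many actions and a convex constraint, such as an average power constraint, that must hold in every slot. The sub-carrier sets, power levels and jamming patterns are otherwise arbitrary, and the BS observes the past. We ask how much the adversary gains by observing the network. Let $M<\infty$ be the max-min weighted average age when both players are restricted to stationary randomized policies. In the first part, we lift this restriction. The value of the game is at least $(M+1)/2$ if the adversary observes nothing. It is at most $2M/(2-f_{\max})$ if the adversary senses past transmissions, where $f_{\max}$ is the largest success probability. It is at most $2M$ if the adversary also overhears past acknowledgments. The upper bounds are guaranteed by solving one bilinear game per slot. In the second part, we construct networks with identical users, weak links and an adversary that splits its power over the sub-carriers, in which the three values divided by $M$ tend to $1/2$, $1$ and $2$. Thus, observation is worth a factor of exactly $4$ to the adversary in the worst case. Over networks with $N$ users and arbitrary weights, the worst-case factor is $4-(4\pi^2+o(1))/\ln^2N$.
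\end{abstract}

\section{Introduction}
We study a BS that keeps $N$ users up to date over sub-carriers that an adversary can jam. In a typical instance, the BS selects a user, one of the sub-carriers of that user and a transmission power in each slot, and the adversary decides where to place its blocking power. The adversary may be \emph{blind}, and see nothing but its own actions. It may be \emph{sensing}, and see the past transmissions of the BS. Or it may be \emph{eavesdropping}, and also learn which of these transmissions were delivered. We denote the values of the three resulting age of information games by $\Delta_0\le\Delta_1\le\Delta_2$.

Scheduling for age without an adversary is well studied, see the survey \cite{survey}. For channels that are i.i.d.\ over time, the best stationary randomized policy is within a factor $2$ of a universal lower bound \cite{kadota18,talak18}, and max-weight policies with quadratic weights are within a factor $4$ \cite{kadota-infocom,talak-isit}. The factor $4$ was later lowered to $2$ for an age-based broadcast policy, see e.g., \cite{bbs}. Jamming of a single link is treated in \cite{garnaev,xiao,kriouile}, whereas our BS has to divide its slots among many users. In \cite{bbs}, the adversary is unconstrained, and the competitive ratio obtained is $O(N^2)$. In \cite{freshness}, the adversary may block a fraction of the whole horizon, whereas our constraints apply to each slot.

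Our starting point is the work of Banerjee, Ulukus and Ephremides \cite{source}. Their sensing adversary blocks one sub-carrier per slot, and each user has at least two sub-carriers. They bound the age from below with a stationary adversary, and show that uniform scheduling and max-age scheduling are within factors $4$ and $2$ of that bound. They then study the game in which both players are stationary. These guarantees use the fact that a uniformly chosen sub-carrier escapes the adversary with probability at least $1/2$. When the adversary can suppress a link more deeply, both policies can lose a factor of order $N$, as we show in Section~\ref{sec:tight}. This raises a question about both parts of \cite{source}: how much stronger than a stationary adversary can an observing adversary be?

In the first part of this paper, we bound this gap in every network with finitely many actions and convex per-slot constraints. If $M<\infty$ is the max-min age of the stationary game and $f_{\max}$ is the largest success probability, then
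\begin{align}\label{eq:main}
\frac{M+1}{2}\le\Delta_0,\qquad \Delta_1\le\frac{2M}{2-f_{\max}},\qquad \Delta_2\le 2M .
\end{align}
The lower bound is the argument of \cite{kadota18,talak18}. The upper bounds combine the quadratic drift argument of \cite{kadota-infocom,talak-isit} with the minimax theorem.

In the second part, we prove our main result: the constants in (\ref{eq:main}) are the true ones, and no scheduling policy improves them in general. We give networks of identical users with $f_{\max}\to0$ in which $\Delta_0:\Delta_1:\Delta_2\to1:2:4$. We also show that the supremum of $\Delta_2/\Delta_0$ over networks with $N$ users and arbitrary weights is $4-(4\pi^2+o(1))/\ln^2N$. The main construction is an attack that raises the power on a user along a carefully chosen curve, and runs on many time scales so that the BS cannot synchronize its power demands. The constant $4$ and its correction resemble Hardy's inequality and the finite sections of classical inequalities \cite{wilf}, although we use no result from that theory. These are worst-case statements. Our extremal networks have very many users, very weak links and an adversary that jams many sub-carriers at once. For the single sub-carrier adversary of \cite{source}, the factor $2$ proved there remains better than our general factor $4$.

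\section{System Model and Problem Formulation}
User $i$ has weight $w_i>0$, with $\sum_iw_i=1$. The BS and the adversary each have a finite set of actions. If their actions in a slot are $b$ and $j$, then a fresh update is delivered to user $i$ with probability $f_i(b,j)$, independently of the past. Let $f_{\max}=\max_{i,b,j}f_i(b,j)$. The age of user $i$ starts at $v_i(1)=1$. We have $v_i(t+1)=1$ after a delivery to $i$ in slot $t$, and $v_i(t+1)=v_i(t)+1$ otherwise.

The feasible pmfs over the actions form nonempty compact convex sets, $\mathcal X$ for the BS and $\mathcal A$ for the adversary. In every slot, each player selects a feasible pmf using its observations and private randomness, and the two actions are drawn independently from these pmfs. Under the pmfs $\bm x$ and $\bm a$, the delivery probability of user $i$ is
\begin{align}
r_i(\bm x,\bm a)=\sum_{b,j}x_ba_jf_i(b,j).
\end{align}
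In \cite{source}, $w_i=1/N$, the action $b$ is a user, a sub-carrier and a power level, the action $j$ is a sub-carrier and a power level, and $\mathcal X$ and $\mathcal A$ express the two average power constraints. The present model also allows simultaneous transmissions and jamming of several sub-carriers.

The BS knows the model, and observes the past actions of both players and the past deliveries. Let $\Psi_0\subset\Psi_1\subset\Psi_2$ be the sets of blind, sensing and eavesdropping adversarial policies. A blind adversary observes its own past actions, a sensing adversary also observes those of the BS, and an eavesdropping adversary also observes the past deliveries. With $H(t)=\sum_iw_iv_i(t)$, we define
\begin{align}
\Delta^{(\bm\pi,\bm\psi)}=\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\E H(t),\qquad
\Delta_k=\sup_{\bm\psi\in\Psi_k}\inf_{\bm\pi}\Delta^{(\bm\pi,\bm\psi)},
\end{align}
where $\bm\pi$ ranges over all causal BS policies. Each of our upper bounds is guaranteed by one BS policy against the whole class $\Psi_k$. Hence, all results also hold with the supremum and the infimum interchanged.

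If both players repeat the same pmfs in every slot, the average age of user $i$ is $1/r_i(\bm x,\bm a)$. The max-min age of the stationary game is therefore
\begin{align}\label{eq:M}
M=\sup_{\bm a\in\mathcal A}\min_{\bm x\in\mathcal X}\sum_{i=1}^N\frac{w_i}{r_i(\bm x,\bm a)} .
\end{align}
We assume $M<\infty$. Otherwise, the proof of Lemma~\ref{lem:lower} shows that all three values are infinite. Let $\Gamma_N$ be the supremum of $\Delta_2/\Delta_0$ over all such networks with $N$ users, including the choice of weights. We write $\E_t$ for the expectation given the entire past and the pmfs selected for slot $t$, and we drop the argument $t$ when it is clear.

\section{Algorithms and Analysis of Age}
We begin with the lower bound of \cite{kadota18,talak18}, applied to a stationary adversary.

\begin{lemma}\label{lem:lower}
In every network, $\Delta_0\ge(M+1)/2$.
\end{lemma}
\begin{proof}
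Let the adversary use $\bm a$ in every slot. If user $i$ has $n_i$ deliveries in the first $T$ slots, these slots split into at most $n_i+1$ runs in which its age is $1,2,\ldots$. By Cauchy--Schwarz, $\sum_{t\le T}v_i(t)\ge\frac T2+\frac{T^2}{2(n_i+1)}$. Also, $\E n_i=Tr_i(\bar{\bm x}_T,\bm a)$, where $\bar{\bm x}_T\in\mathcal X$ is the expected time average of the pmfs of the BS. Jensen's inequality gives
\begin{align*}
\frac1T\sum_{t\le T}\E H(t)\ge\frac12+\frac12\sum_i\frac{w_i}{r_i(\bar{\bm x}_T,\bm a)+1/T}.
\end{align*}
Let $T\to\infty$ along a sequence on which $\bar{\bm x}_T$ converges, and then take the supremum over $\bm a$.
\end{proof}

The minimizer in (\ref{eq:M}) depends on $\bm a$, which the BS does not know. We therefore pass to a bilinear game. For $\bm u\in[0,\infty)^N$, let $\bm x[\bm u]$ be a maximizer in
\begin{align}\label{eq:game}
\max_{\bm x\in\mathcal X}\min_{\bm a\in\mathcal A}\sum_ir_i(\bm x,\bm a)\frac{u_i^2}{w_i}.
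\end{align}

\begin{lemma}\label{lem:slot}
For every $\bm a\in\mathcal A$, we have $\sum_ir_i(\bm x[\bm u],\bm a)u_i^2/w_i\ge(\sum_iu_i)^2/M$.
\end{lemma}
\begin{proof}
For each $\bm a$, some $\bm x$ satisfies $\sum_iw_i/r_i(\bm x,\bm a)\le M$. For this $\bm x$, Cauchy--Schwarz gives $(\sum_iu_i)^2\le M\sum_ir_i(\bm x,\bm a)u_i^2/w_i$. By the minimax theorem, the maximum and the minimum in (\ref{eq:game}) can be interchanged.
\end{proof}

The \emph{minimax max-weight policy} uses $\bm x[\bm u]$ with $u_i=w_iv_i(t)$ in slot $t$. Its \emph{feedback-free version} ignores the deliveries. It replaces $v_i$ by $\hat v_i$, where $\hat v_i(1)=1$ and
\begin{align}\label{eq:xi}
\hat v_i(t+1)=1+(1-\xi_i(t))\hat v_i(t),\qquad \xi_i(t)=f_i(b(t),j(t)).
\end{align}

\begin{theorem}\label{th:upper}
The minimax max-weight policy has average age at most $2M$ against every eavesdropping adversary. Its feedback-free version has average age at most $2M/(2-f_{\max})$ against every sensing adversary.
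\end{theorem}
\begin{proof}
Let $\Phi=\sum_iw_iv_i(v_i-1)$, so that $\Phi\ge0$ and $\Phi(1)=0$. By Lemma~\ref{lem:slot},
\begin{align}\label{eq:drift}
\E_t[\Phi(t+1)-\Phi(t)]=2H-\sum_iw_ir_iv_i(v_i+1)\le2H-\frac{H^2}{M}\le4M-2H.
\end{align}
Taking expectations and summing over $t$ proves the first claim.

In the second claim, neither player uses the deliveries. We may therefore generate all actions first and the deliveries afterwards. Given all actions, the mean of $v_i(t)$ is $\hat v_i(t)$, so it suffices to bound the average of $\sum_iw_i\hat v_i$. From (\ref{eq:xi}),
\begin{align*}
\hat v_i(t+1)(\hat v_i(t+1)-1)=(1-\xi_i)^2\hat v_i^2+(1-\xi_i)\hat v_i\le\hat v_i^2+\hat v_i-(2-f_{\max})\xi_i\hat v_i^2 .
\end{align*}
Since $\E_t\xi_i=r_i$, the upper bounds in (\ref{eq:drift}) hold with $\hat v_i$ in place of $v_i$ and $M/(2-f_{\max})$ in place of $M$.
\end{proof}

For a given $N$, the BS can do slightly better. The following function yields both the improvement and the matching attack. For $R\ge2$, let $\alpha\in(0,\pi/3)$ be the unique solution of
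\begin{align}\label{eq:alpha}
(\pi-2\alpha)\cot\alpha=\ln R,\qquad\text{and let } c=\cos\alpha\in(1/2,1).
\end{align}
As $R\to\infty$, we have $\alpha\sim\pi/\ln R$. Thus, both $c^2$ and $2c-1$ equal $1-(\pi^2+o(1))/\ln^2R$.

\begin{lemma}\label{lem:rho}
There is a continuously differentiable function $\rho$ on $[0,2cR]$ with $\rho(0)=1$, $\rho(2cR)=R$, $0\le\rho'\le2$, and
\begin{align}\label{eq:ode}
\rho(h)\rho'(h)=2c\rho(h)-h .
\end{align}
\end{lemma}
\begin{proof}
For $0\le\theta\le\pi-2\alpha$, put
\begin{align*}
h=e^{\theta\cot\alpha}\frac{\sin\theta}{\sin\alpha},\qquad \rho=e^{\theta\cot\alpha}\frac{\sin(\theta+\alpha)}{\sin\alpha}.
\end{align*}
This curve runs from $(0,1)$ to $(2cR,R)$. Since $dh/d\theta=\rho/\sin\alpha>0$, it is the graph of a function. Its slope is
\begin{align*}
\frac{d\rho}{dh}=\frac{\sin(\theta+2\alpha)}{\sin(\theta+\alpha)}=2c-\frac{\sin\theta}{\sin(\theta+\alpha)}=2c-\frac h\rho .
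\end{align*}
The first expression is nonnegative, and the last is at most $2$.
\end{proof}

\begin{theorem}\label{th:finite}
In every network with $N$ users, and for every $R\ge2$, we have $\Delta_2/\Delta_0\le4c^2+25N/(R-1)$. Consequently, $\Gamma_N\le4-(4\pi^2+o(1))/\ln^2N$.
\end{theorem}
\begin{proof}
In this proof, extend $\rho$ by $\rho(h)=h/(2c)$ for $h>2cR$. On this range, $\rho\rho'+h=(2c+\frac1{2c})\rho\le\frac52\rho$. Let $\ell=5M/(R-1)$. The BS uses $\bm x[\bm u]$ with $u_i=\ell\rho(w_iv_i/\ell)-\ell$. Put $U=\sum_iu_i$ and
\begin{align*}
\Phi=\sum_i\frac{\ell^2}{2w_i}\left[\rho\big(w_i(v_i-1)/\ell\big)^2-1\right]\ge0 .
\end{align*}
Let $\kappa=2c$ if $U\le5M$, and $\kappa=5/2$ otherwise. In the first case, $u_i\le\ell(R-1)$, so $w_iv_i/\ell\le2cR$ for all $i$. Hence, in both cases, the $i$th term of $\Phi$ increases in the absence of a delivery by
\begin{align*}
\int_{v_i-1}^{v_i}\ell\,(\rho\rho')(w_is/\ell)\,ds\le\kappa(u_i+\ell)-w_iv_i+\frac{w_i}2 .
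\end{align*}
A delivery lowers the resulting term by $((u_i+\ell)^2-\ell^2)/(2w_i)\ge u_i^2/(2w_i)$. Lemma~\ref{lem:slot} gives
\begin{align*}
\E_t[\Phi(t+1)-\Phi(t)]+H\le\kappa U-\frac{U^2}{2M}+\frac52N\ell+\frac12 .
\end{align*}
The quantity $\kappa U-U^2/(2M)$ is at most $2c^2M$ in the first case and is negative in the second. Summing over $t$ yields $\Delta_2\le(AM+1)/2$, where $A=4c^2+25N/(R-1)\ge1$. By Lemma~\ref{lem:lower}, $\Delta_2\le A\Delta_0$. For the last claim, take $R=N\ln^3N$.
\end{proof}

We close this section with two remarks. First, the minimax max-weight policy is $4$ optimal against each of the three classes of adversaries. It needs neither the value of $M$ nor the past actions of the adversary. Second, in the model of \cite{source}, (\ref{eq:game}) is a linear program whose size is polynomial in the numbers of users, sub-carriers and power levels. This remains true if the adversary may spread its expected power over all sub-carriers, because only the marginal pmf of the power on each sub-carrier matters.

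\section{Tightness of the Bounds for a Power Splitting Adversary}\label{sec:tight}
In a \emph{power splitting network}, each user has its own sub-carrier. In each slot, the BS transmits to one user at a fixed power or stays idle. The adversary chooses integer powers $P_i\in\{0,\ldots,m\}$ with $\sum_iP_i\le\tilde p$, where $m$ and $\tilde p$ are integers and $2\le m\le\tilde p\le Nm$. All pmfs over these actions are feasible. A transmission to user $i$ succeeds with probability
\begin{align}\label{eq:q}
q_i=\frac{\sigma w_i}{(1+P_i)^2},\qquad 0<\sigma<1 .
\end{align}
This dependence on $P_i$ arises when a Rayleigh faded signal must exceed a threshold on the signal to interference plus noise ratio, and the interference gain is a sum of two i.i.d.\ exponential variables. Let $Z=N+\tilde p$ and $\eta=(1+m)/Z$, and let $x_i$ denote the probability of transmitting to user $i$. Whenever we take $\sigma$ small, all other parameters are held fixed.

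\begin{lemma}\label{lem:M}
In a power splitting network, $M=Z^2/\sigma$. Moreover, for every $\bm a$ there is a pmf $\bm x^{\bm a}$ with $x^{\bm a}_i\le\eta$ for all users $i$ and $\sum_iw_i/r_i(\bm x^{\bm a},\bm a)\le M$.
\end{lemma}
\begin{proof}
Let $y_i=(\E_{\bm a}[(1+P_i)^{-2}])^{-1/2}$. By Jensen's inequality, $y_i\le1+\E_{\bm a}P_i$, so $y_i\le1+m$ and $\sum_iy_i\le Z$. The choice $x_i^{\bm a}=y_i/Z$ gives $w_i/r_i=Zy_i/\sigma$, and these terms sum to at most $Z^2/\sigma$. Conversely, against a fixed power vector with sum $\tilde p$, Cauchy--Schwarz gives $\sum_i(1+P_i)^2/(\sigma x_i)\ge Z^2/\sigma$ for every $\bm x$.
\end{proof}

These networks already defeat the user choosing policies of \cite{source}. Take $w_i=1/N$ and $m=\tilde p=N$, so that $M=4N^2/\sigma$. A user that receives all the blocking power needs more than $N^3/\sigma$ attempts per delivery on average. A stationary BS policy has a user with $x_i\le1/N$, and jamming that user makes the average age at least $NM/4$. The max-age policy serves the users cyclically, each until success. If one fixed user is jammed, the average age is at least half the mean cycle length, hence at least $NM/8$. In contrast, Theorem~\ref{th:upper} guarantees $2M$.

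\subsection{The Eavesdropping Adversary}
The proof of Theorem~\ref{th:finite} suggests raising the power on a user in proportion to $\rho$ while that user waits. The difficulty is that the BS gains from fluctuations in the total power that this rule demands, and the BS can create such fluctuations. We prevent this by attacking groups of users on widely separated time scales.

Let $K$ be an integer with $2\le R\le K$. Suppose that the users are partitioned into $K$ nonempty groups, whose total weights $W_1,\ldots,W_K$ satisfy
\begin{align}\label{eq:sep}
W_{k+1}\le K^{-5}W_k,\qquad k=1,\ldots,K-1 .
\end{align}
Define $U_0=2\tilde p^2/\sigma$, $Y_0=U_0/K$ and the time scales $\tau_k=Y_0/W_k$. User $i$ in group $k$ gets the \emph{allowance} $\ell_i=w_i\tau_k$, so the allowances of each group sum to $Y_0$. In this subsection, extend $\rho$ by $\rho(h)=R$ for $h>2cR$. The adversary acts as follows.
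\begin{enumerate}
\item An \emph{attack} on user $i$ in group $k$ ends after a delivery to $i$ or after $\lceil3R\tau_k\rceil$ slots, whichever comes first. In its $n$th slot, the \emph{demand} is $u_i=\ell_i\rho(n/\tau_k)$. Outside attacks, $u_i=0$.
\item The \emph{credit} of user $i$ is $B_i(t)=\sum_{s<t}(\ell_i-u_i(s))$. A new attack on $i$ starts in slot $t$ if no earlier attack on $i$ continues into that slot and $B_i(t)\ge0$.
\item With $U=\sum_iu_i$, the blocking powers are $P_i=\lfloor\tilde p\,u_i/\max(U,U_0)\rfloor$.
\end{enumerate}

\begin{theorem}\label{th:eaves}
Consider a power splitting network that satisfies (\ref{eq:sep}), with $2\le R\le K$, $m\ge\tilde pR/K$ and $\sigma\le2\tilde p^2/K$. Then
\begin{align}
\Delta_2\ge\frac{2\tilde p^2}{\sigma}\left(2c-1-99\sqrt{R/K}\right)-2 .
\end{align}
\end{theorem}
\begin{proof}
Fix any BS policy, and write $\langle X\rangle=\limsup_T\frac1T\sum_{t\le T}\E X(t)$. The assumption on $\sigma$ gives $\tau_k\ge1$. During an attack, $\ell_i\le u_i\le R\ell_i$. Hence $U\le RU_0$ and $P_i\le\tilde pR/K\le m$. Also $\sum_iP_i\le\tilde p$, so the powers are feasible. From (\ref{eq:q}),
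\begin{align}\label{eq:cap}
q_i\frac{u_i^2}{2w_i}\le\frac{\max(U,U_0)^2}{U_0}\qquad\text{for all } i .
\end{align}
The credit increases only outside attacks, when it is negative, and then by $\ell_i$ per slot. It decreases only during attacks, which start with nonnegative credit and last at most $4R\tau_k$ slots. Therefore,
\begin{align}\label{eq:credit}
|B_i(t)|\le4R^2\tau_k\ell_i\qquad\text{for } i \text{ in group } k .
\end{align}
In particular, the time average of $u_i$ tends to $\ell_i$ uniformly over sample paths.

\emph{Step 1: A drift bound.} Let $V(h)=\frac12+\int_0^h(2c\rho(s)-s)\,ds$. By (\ref{eq:ode}), $V(h)=\rho(h)^2/2$ for $h\le2cR$. For larger $h$, we have $V(h)=(R^2-(h-2cR)^2)/2$. Thus $V\le\rho^2/2$ everywhere, and $V(h)\le0$ for $h\ge3R$.

For $i$ in group $k$, set $\Phi_i(t)=\ell_i\tau_kV((n-1)/\tau_k)$ if $t$ is the $n$th slot of an attack on $i$, and $\Phi_i(t)=0$ otherwise. Let $D_i$ indicate a delivery to $i$ in slot $t$. In the $n$th slot of an attack,
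\begin{align}\label{eq:next}
\Phi_i(t+1)\ge\ell_i\tau_kV(n/\tau_k)-D_i\frac{u_i^2}{2w_i}.
\end{align}
Indeed, this is an equality if the attack continues. If the attack ends, the left side is nonnegative. The right side is then nonpositive, by $V\le\rho^2/2$ after a delivery and by $n/\tau_k\ge3R$ otherwise. Next, $\rho'\le2$ and $v_i\ge n$ imply
\begin{align*}
\ell_i\tau_kV(n/\tau_k)-\Phi_i(t)=\int_{n-1}^n\big(2c\ell_i\rho(s/\tau_k)-w_is\big)ds\ge2cu_i-w_iv_i-2w_i .
\end{align*}
With (\ref{eq:next}), this gives
\begin{align*}
\Phi_i(t+1)-\Phi_i(t)\ge2cu_i-w_iv_i-2w_i-D_i\frac{u_i^2}{2w_i}.
\end{align*}
The same inequality holds outside attacks, where its left side is nonnegative and $u_i=0$. We sum over $i$ and $t$ and take expectations. The functions $\Phi_i$ are bounded and at most one user is served per slot, so (\ref{eq:cap}) yields
\begin{align}\label{eq:Hlower}
\langle H\rangle\ge2cU_0-\frac{\langle\max(U,U_0)^2\rangle}{U_0}-2 .
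\end{align}

\emph{Step 2: The total demand is nearly constant.} Let $Y_k$ be the sum of the demands in group $k$. It lies in $[0,RY_0]$ and has time average $Y_0$, so
\begin{align}\label{eq:diag}
\langle(Y_k-Y_0)^2\rangle\le RY_0^2 .
\end{align}
We next bound the speed at which $Y_l$ changes. One attack adds at most $2R\ell_i$ to the total variation of $u_i$. For $i$ in group $l$, at most $T/(3R\tau_l)$ attacks reach their full length within $T$ slots. Every other completed attack ends with a delivery. During an attack, (\ref{eq:cap}), $u_i\ge\ell_i$ and $U\le RU_0$ give $\ell_iq_i\le2R^2U_0/\tau_l$. Since at most one user is served per slot,
\begin{align}\label{eq:slow}
\langle|Y_l(t+1)-Y_l(t)|\rangle\le2R\left(\frac{Y_0}{3R\tau_l}+\frac{2R^2U_0}{\tau_l}\right)\le\frac{5R^3U_0}{\tau_l}.
\end{align}
Let $k<l$, and let $B^{(k)}$ be the total credit of group $k$. Then $Y_k(t)-Y_0=B^{(k)}(t)-B^{(k)}(t+1)$, and $|B^{(k)}|\le4R^2\tau_kY_0$ by (\ref{eq:credit}). Summation by parts shows that, up to terms bounded independently of $T$,
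\begin{align*}
\sum_{t\le T}(Y_k(t)-Y_0)(Y_l(t)-Y_0)\quad\text{equals}\quad\sum_{t\le T}B^{(k)}(t+1)\big(Y_l(t+1)-Y_l(t)\big).
\end{align*}
By (\ref{eq:slow}) and (\ref{eq:sep}),
\begin{align*}
\langle(Y_k-Y_0)(Y_l-Y_0)\rangle\le20R^5Y_0U_0\frac{\tau_k}{\tau_l}\le20R^5Y_0U_0K^{-5(l-k)} .
\end{align*}
We add these cross terms to (\ref{eq:diag}), using $\sum_{l>k}K^{-5(l-k)}\le2K^{-5}$ and $KY_0=U_0$, and obtain
\begin{align*}
\langle(U-U_0)^2\rangle\le\left(\frac RK+80\frac{R^5}{K^5}\right)U_0^2\le81\frac RKU_0^2 .
\end{align*}
Finally, $\max(U,U_0)\le U_0+|U-U_0|$, so Minkowski's inequality gives
\begin{align*}
\langle\max(U,U_0)^2\rangle\le\big(1+9\sqrt{R/K}\big)^2U_0^2\le\big(1+99\sqrt{R/K}\big)U_0^2 .
\end{align*}
Substituting into (\ref{eq:Hlower}) completes the proof.
\end{proof}

\subsection{The Sensing Adversary}
The next lemma is a virtual queue form \cite{neely} of Blackwell's approachability argument \cite{blackwell}. We use it once for each player.

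\begin{lemma}\label{lem:queue}
Let $\bm d(t),\bm e(t)\in[0,\sigma]^N$, $\bm Q(1)=\bm0$ and $\bm Q(t+1)=(\bm Q(t)+\bm d(t)-\bm e(t))^+$. Suppose that, for some $\beta>0$, we have $\bm Q\cdot(\bm d-\bm e)\le-\beta\sigma\|\bm Q\|_1$ in every slot. Then $\sum_{t\in I}(d_i(t)-e_i(t))\le C\sigma$ for every $i$ and every interval $I$, where $C=N/(2\beta)+\sqrt N$.
\end{lemma}
\begin{proof}
We have $\|\bm Q(t+1)\|_2^2\le\|\bm Q(t)\|_2^2-2\beta\sigma\|\bm Q(t)\|_2+N\sigma^2$. The norm can therefore increase only when it is below $N\sigma/(2\beta)$, and then by at most $\sqrt N\sigma$. So it never exceeds $C\sigma$. The sum over $I$ is at most the value of $Q_i$ just after $I$.
\end{proof}

A sensing adversary does not know the ages. It can, however, cap the rate at which each user accumulates success probability. With weak links, this prevents the BS from making the deliveries more regular than a Poisson process.

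\begin{theorem}\label{th:sense}
In a power splitting network with $w_i=1/N$ and $m\ge\tilde p/\sqrt N$, we have $\liminf_{\sigma\to0}\Delta_1/M\ge(\tilde p/Z)^2$.
\end{theorem}
\begin{proof}
Fix $\epsilon\in(0,1)$ and let $\lambda=(1+\epsilon)\sigma/\tilde p^2\le\sigma$. The adversary runs the queues of Lemma~\ref{lem:queue} with $e_i(t)=\lambda$ and $d_i(t)=\xi_i(t)$. Here $\xi_i(t)$, defined in (\ref{eq:xi}), depends only on the two actions. The adversary uses
\begin{align*}
P_i=\left\lfloor\tilde p\sqrt{\frac{Q_i}{N\|\bm Q\|_1}}\right\rfloor,
\end{align*}
and no power if $\bm Q=\bm0$. These powers are at most $\tilde p/\sqrt N\le m$, and their sum is at most $\tilde p$ by Cauchy--Schwarz. They ensure $Q_iq_i\le\sigma\|\bm Q\|_1/\tilde p^2$ for all $i$. At most one user is served, so Lemma~\ref{lem:queue} applies with $\beta=\epsilon/\tilde p^2$. Thus, on every sample path, $\sum_{t\in I}\xi_i(t)\le\lambda|I|+C\sigma$, where $C$ does not depend on $\sigma$.

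Let $D_i(t)$ indicate a delivery to $i$ in slot $t$. Under any BS policy, successive conditioning shows that $\prod_{t\in I}\frac{1-D_i(t)}{1-\xi_i(t)}$ has mean $1$. Since $1-\xi\ge e^{-\xi/(1-\sigma)}$ on $[0,\sigma]$, taking $I=\{t-n,\ldots,t-1\}$ gives
\begin{align*}
\Prb(v_i(t)>n)\ge\exp\left(-\frac{\lambda n+C\sigma}{1-\sigma}\right),\qquad0\le n<t .
\end{align*}
Summing over $n$ and letting $t\to\infty$, we get $\Delta_1\ge e^{-C\sigma/(1-\sigma)}(1-\sigma)/\lambda$. Divide by $M=Z^2/\sigma$, let $\sigma\to0$, and then let $\epsilon\to0$.
\end{proof}

\subsection{The Blind Adversary}
A blind adversary may still vary its powers arbitrarily over time. The BS answers by giving each user a clock of varying speed, and by trying to deliver once per revolution. The next lemma bounds the cost of the varying speed.

\begin{lemma}\label{lem:clock}
Let $g(z)$ be a finite nonnegative combination of functions of the forms $(1-z/\zeta)^+$ and $e^{-z/\zeta}$, with $\zeta>0$. For positive numbers $r(1),\ldots,r(T)$,
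\begin{align}
\sum_{1\le s<t\le T}g\big(r(s)+\cdots+r(t-1)\big)\le\left(\int_0^\infty g\right)\sum_{t=1}^T\frac1{r(t)}+\frac{g(0)T}2 .
\end{align}
\end{lemma}
\begin{proof}
Both sides are linear in $g$, and $e^{-\mu z}=\int_0^\infty(1-z/\zeta)^+\mu^2\zeta e^{-\mu\zeta}d\zeta$. So it suffices to treat $g(z)=(1-z/\zeta)^+$. Place $T$ points on a line with consecutive gaps $r(1),\ldots,r(T-1)$. Cut the line into cells of length $\zeta$ with a uniformly random shift. The left side is the expected number of pairs of points that share a cell. A cell with $n+1$ points has $(n^2+n)/2$ pairs. Its $n$ gaps sum to at most $\zeta$, so by Cauchy--Schwarz, $n^2$ is at most $\zeta$ times the sum of their reciprocals. Adding over the cells proves the claim.
\end{proof}

\begin{theorem}\label{th:blind}
In a power splitting network, $\Delta_0\le\left(\frac12+40\eta^{1/20}\right)M+3$ for all sufficiently small $\sigma$.
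\end{theorem}
\begin{proof}
Let $\gamma=\eta^{1/20}$ and $L=\gamma^{-4}$. If $\gamma>1/2$, the claim follows from Theorem~\ref{th:upper}, so assume $\gamma\le1/2$. As the adversary is blind, we may condition on its whole sequence of powers. The success probabilities $q_i(t)$ are then deterministic, and the BS learns them at the end of slot $t$.

\emph{Step 1: A fractional schedule.} This step follows the response-based approachability method of \cite{bernstein}. The BS keeps the queues of Lemma~\ref{lem:queue}. Let $(\bm x(t),\bm a^*(t))$ be a saddle point of $\sum_iQ_i(t)r_i(\bm x,\bm a)$, where the maximizer is restricted to $x_i\le\eta$ for all users. Let $r_i^*(t)=r_i(\bm x^{\bm a^*(t)},\bm a^*(t))$, with the pmf of Lemma~\ref{lem:M}. Then
\begin{align}\label{eq:target}
\sum_i\frac{w_i}{r_i^*(t)}\le M,\qquad\text{and hence}\quad r_i^*(t)\ge\frac{\sigma w_i}{Z^2}.
\end{align}
The queues are updated with $d_i=(1-\gamma)r_i^*$ and $e_i=x_iq_i$. The saddle point property gives $\bm Q\cdot\bm e\ge\bm Q\cdot\bm r^*$, so Lemma~\ref{lem:queue} applies with $\beta=\gamma\min_iw_i/Z^2$. Take $\sigma$ so small that $C\sigma\le\gamma$ and $e^{L\sigma}\le1+\gamma^8$. With $\nu_i(t)=(1-\gamma)x_i(t)q_i(t)\le\sigma$, every interval $I$ satisfies
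\begin{align}\label{eq:track}
\sum_{t\in I}\nu_i(t)\ge(1-\gamma)^2\sum_{t\in I}r_i^*(t)-\gamma .
\end{align}
All quantities in this step are deterministic.

\emph{Step 2: The policy.} User $i$ has the clock $\phi_i(t)=\theta_i+\sum_{s<t}\nu_i(s)$, where the $\theta_i$ are independent and uniform on $[0,1)$. A \emph{round} of user $i$ starts in slot $t\ge2$ if $\lfloor\phi_i(t)\rfloor>\lfloor\phi_i(t-1)\rfloor$. The user is \emph{pending} from the start of each round until it is cleared, and is not pending before its first round. Let $X_i(t)$ indicate that $i$ is pending, and let $S=L\sum_ix_iX_i$.

The BS makes a \emph{background} transmission to $i$ with probability $\gamma x_i$, and a \emph{main} transmission to $i$ with probability $(1-\gamma)Lx_iX_i/\max(1,S)$. It idles with the remaining probability. A successful main transmission clears the user. For a pending user, this has probability $L\nu_i/\max(1,S)$. At the end of the slot, the BS also clears each remaining pending user by an independent coin toss, biased so that the total clearing probability is exactly $L\nu_i<1$. We call this a \emph{drop}. Given the past, the probability of a drop is at most $L\nu_i(S-1)^+$.

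\emph{Step 3: Drops are rare.} Condition on all the $\theta_i$. If the current round of $i$ started in slot $s_i$, then $X_i(t)=1$ with probability $\prod_{s=s_i}^{t-1}(1-L\nu_i(s))$. This is a function of $\theta_i$ alone. It is at most $e^{L\sigma-L\{\phi_i(t)\}}$, where $\{\cdot\}$ is the fractional part. As $\{\phi_i(t)\}$ is uniform, $\E X_i\le(1+\gamma^8)/L\le2/L$.

Main deliveries to two users in one slot are mutually exclusive, and the coin tosses are independent. So two pending users $i\ne k$ both avoid being cleared in a slot with probability at most $(1-L\nu_i)(1-L\nu_k)$. Multiplying over slots and using the independence of $\theta_i$ and $\theta_k$, we obtain $\E[X_iX_k]\le\E X_i\,\E X_k$. Consequently,
\begin{align*}
\E S\le1+\gamma^8,\qquad\operatorname{Var}S\le2L\sum_ix_i^2\le2L\eta=2\gamma^{16},\qquad\E(S-1)^+\le3\gamma^8 .
\end{align*}
Call user $i$ \emph{late} in slot $t$ if it is pending, or if it was dropped in a slot $s<t$ with $\phi_i(t)-\phi_i(s)<1$. These slots form a deterministic set on which $\nu_i$ sums to less than $1$. Thus, $i$ is late with probability at most $2/L+3L\gamma^8=5\gamma^4$.

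\emph{Step 4: The age.} For $s<t$, let $F_{s,t}$ be the event that $i$ has no delivery in slots $s,\ldots,t-1$, and let $z=\phi_i(t)-\phi_i(s)$. If a round starts in one of the slots $s+1,\ldots,t$ and $i$ is not late in slot $t$, then $F_{s,t}$ does not occur. The probability that no such round starts is $(1-z)^+$. The background transmissions also give $\Prb(F_{s,t})\le e^{-\gamma z}$. Hence,
\begin{align*}
\Prb(F_{s,t})\le(1-z)^++\min(5\gamma^4,e^{-\gamma z})\le(1-z)^++3\gamma^2e^{-\gamma z/2}.
\end{align*}
By (\ref{eq:track}) and $\gamma\le1/2$, this is at most $g(r_i^*(s)+\cdots+r_i^*(t-1))$, where
\begin{align*}
g(y)=\big(1+\gamma-(1-\gamma)^2y\big)^++4\gamma^2e^{-\gamma y/8}.
\end{align*}
We have $g(0)\le3$ and $\int_0^\infty g=\frac{(1+\gamma)^2}{2(1-\gamma)^2}+32\gamma\le\frac12+40\gamma$. Since $\E v_i(t)=1+\sum_{s<t}\Prb(F_{s,t})$, Lemma~\ref{lem:clock} gives
\begin{align*}
\sum_{t\le T}\E v_i(t)\le\left(\frac12+40\gamma\right)\sum_{t\le T}\frac1{r_i^*(t)}+3T .
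\end{align*}
Multiply by $w_i$, sum over $i$, and apply (\ref{eq:target}).
\end{proof}

\subsection{The Sharp Constants}
We now choose the parameters so that the three preceding theorems apply to the same network.

\begin{theorem}\label{th:main}
(a) There is a sequence of power splitting networks with $N\to\infty$ users of equal weight along which $f_{\max}\to0$ and
\begin{align}
\frac{\Delta_0}M\to\frac12,\qquad\frac{\Delta_1}M\to1,\qquad\frac{\Delta_2}M\to2 .
\end{align}
(b) The supremum of $\Delta_2/\Delta_0$ over all networks with $N$ users and arbitrary weights satisfies
\begin{align}
\Gamma_N=4-\frac{4\pi^2+o(1)}{\ln^2N}\qquad\text{as }N\to\infty .
\end{align}
\end{theorem}
\begin{proof}
Suppose that the $N$ users form $K\le N$ groups satisfying (\ref{eq:sep}). Set
\begin{align*}
J=\lceil\ln^{60}K\rceil,\qquad R=K/J,\qquad m=N^2,\qquad\tilde p=JN^2 .
\end{align*}
For large $K$, we have $2\le R\le K$ and $J\le\sqrt N$. Thus $\tilde p\le Nm$ and $m=\tilde pR/K\ge\tilde p/\sqrt N$. Moreover, $\eta\le2/J$, $R/K=1/J$, $1-1/N\le\tilde p/Z\le1$ and $\ln R\sim\ln K$. Since $M\to\infty$ as $\sigma\to0$, Theorems~\ref{th:eaves} and~\ref{th:blind} give, for all sufficiently small $\sigma$,
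\begin{align}\label{eq:both}
\frac{\Delta_0}M\le\frac12+O\left(\frac1{\ln^3K}\right),\qquad\frac{\Delta_2}M\ge2-\frac{2\pi^2+o(1)}{\ln^2K},
\end{align}
where the error terms refer to $K\to\infty$.

For (a), let $w_i=1/N$, and let $K$ be the largest integer with $K^{5K}\le N$. Put $K^{5(K-k)}$ users in group $k$ for $2\le k\le K$, and the rest in group $1$. Group $1$ has at least $K^{5(K-1)}$ users, so (\ref{eq:sep}) holds, and $K\to\infty$ with $N$. By Theorem~\ref{th:sense}, we can choose $\sigma\le1/N$ so that both (\ref{eq:both}) and $\Delta_1/M\ge1-3/N$ hold. Lemma~\ref{lem:lower} and Theorem~\ref{th:upper}, with $f_{\max}\le\sigma$, supply the three opposite inequalities.

For (b), take $w_i$ proportional to $N^{-5i}$ and $K=N$ groups of one user each. Dividing the two bounds in (\ref{eq:both}) gives $\Gamma_N\ge4-(4\pi^2+o(1))/\ln^2N$. Theorem~\ref{th:finite} gives the reverse inequality.
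\end{proof}

We end with two remarks. First, the adversaries of Theorems~\ref{th:eaves} and~\ref{th:sense} are deterministic. Their bounds therefore hold even if the BS is told the current blocking powers before it transmits.

Second, the bound $2M/(2-f_{\max})$ on $\Delta_1$, which is asymptotically tight as $f_{\max}\to0$ by Theorem~\ref{th:main}, is also asymptotically tight at $f_{\max}=1$. To see this, modify the networks of part (a) so that an action of the adversary is the set of links on which a transmission would succeed. Let $\mathcal A$ be the convex hull of the product distributions with marginals (\ref{eq:q}) that the feasible power vectors induce. This leaves $M$ unchanged. A sensing adversary can now infer every delivery from the two actions, so the proof of Theorem~\ref{th:eaves} applies to it and gives $\Delta_1/M\to2$. We do not know whether the bound is tight for intermediate values of $f_{\max}$, or whether the second-order term in part (b) is the same when the weights must be equal.

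\begin{thebibliography}{99}
\bibitem{survey} R.~D. Yates, Y.~Sun, D.~R. Brown, S.~K. Kaul, E.~Modiano, and S.~Ulukus. Age of information: An introduction and survey. \emph{IEEE J. Sel. Areas Commun.}, 39(5), 2021.
\bibitem{kadota18} I.~Kadota, A.~Sinha, E.~Uysal-Biyikoglu, R.~Singh, and E.~Modiano. Scheduling policies for minimizing age of information in broadcast wireless networks. \emph{IEEE/ACM Trans. Netw.}, 26(6), 2018.
\bibitem{talak18} R.~Talak, S.~Karaman, and E.~Modiano. Optimizing information freshness in wireless networks under general interference constraints. In \emph{ACM MobiHoc}, 2018. arXiv:1803.06467.
\bibitem{kadota-infocom} I.~Kadota, A.~Sinha, and E.~Modiano. Optimizing age of information in wireless networks with throughput constraints. In \emph{IEEE INFOCOM}, 2018.
\bibitem{talak-isit} R.~Talak, I.~Kadota, S.~Karaman, and E.~Modiano. Scheduling policies for age minimization in wireless networks with unknown channel state. arXiv:1805.06752, 2018.
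\bibitem{bbs} S.~Banerjee, R.~Bhattacharjee, and A.~Sinha. Fundamental limits of age-of-information in stationary and non-stationary environments. arXiv:2001.05471, 2020.
\bibitem{garnaev} A.~Garnaev, W.~Zhang, J.~Zhong, and R.~D. Yates. Maintaining information freshness under jamming. In \emph{IEEE INFOCOM Workshops}, 2019.
\bibitem{xiao} Y.~Xiao and Y.~Sun. A dynamic jamming game for real-time status updates. arXiv:1803.03616, 2018.
\bibitem{kriouile} S.~Kriouile, M.~Assaad, D.~G\"und\"uz, and T.~Soleymani. Optimal denial-of-service attacks against status updating. arXiv:2403.04489, 2024.
\bibitem{freshness} S.~Banerjee and S.~Ulukus. The freshness game: Timely communications in the presence of an adversary. arXiv:2302.14024, 2023.
\bibitem{source} S.~Banerjee, S.~Ulukus, and A.~Ephremides. Age of information of a power constrained scheduler in the presence of a power constrained adversary. arXiv:2301.01276, 2023.
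\bibitem{wilf} H.~S. Wilf. \emph{Finite Sections of Some Classical Inequalities}. Springer, 1970.
\bibitem{neely} M.~J. Neely. \emph{Stochastic Network Optimization with Application to Communication and Queueing Systems}. Morgan \& Claypool, 2010.
\bibitem{blackwell} D.~Blackwell. An analog of the minimax theorem for vector payoffs. \emph{Pacific J. Math.}, 6(1), 1956.
\bibitem{bernstein} A.~Bernstein and N.~Shimkin. Response-based approachability with applications to generalized no-regret problems. \emph{J. Mach. Learn. Res.}, 16, 2015.
\end{thebibliography}
\end{document}
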